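# Closing Radii of Lower Dimensional Zero-Density Regions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let a density on $[0,1]^d$ vanish to order $K>0$ on a closed submanifold $S_0$ of positive dimension and codimension $m$, and grow balls of a common radius around $n$ independent observations. Each homology class of the complement of $S_0$ appears in the union of the balls and later disappears. We ask at what radius it disappears. For the sphere that links $S_0$, this radius has order $(n(\log n)^{K/m})^{-1/(d+K)}$ in every dimension and codimension. When $S_0$ is a curve or a hypersurface, and so in all cases with $d\le 3$, we prove a law of large numbers. Its constant is given by an integral, over all intensities, of the surface tension of the Poisson Boolean model. The remaining classes close at the larger orders $n^{-1/(d+K)}$ and $(\log n/n)^{1/(d+K)}$. It follows that, in the Čech barcode, the bar of the linking sphere is shorter than polynomially many bars created by sampling noise.

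## 1. Introduction

A continuous density may vanish on a set $S_0$ of zero volume. Such a set leaves no gap in the support, but it thins out the data nearby. Luo, MacEachern and Peruggia [13] call $S_0$ a *lower dimensional zero-density region*, and detect it by looking for empty balls in a deterministic covering. They contrast this with the Čech filtration, whose balls are centered at the observations and cover $S_0$ once the radius is large.

We ask what "large" means here: **at which radius do the balls around the data close the hole left by $S_0$?**

**Example 1.1.** Let $S_0$ be a closed curve in $\mathbb R^3$. A fixed loop linking $S_0$ is covered once the radius exceeds a multiple of $(\log n/n)^{1/3}$. The loop is then a hole in the union of the balls, and remains one until a covered membrane spans it. If $S_0$ is a closed surface instead, the hole is the separation between the data inside and the data outside. It closes when single linkage clustering merges the two groups.

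If the density behaves like $\operatorname{dist}(x,S_0)^K$, the spacing of the data near $S_0$ is $n^{-1/(d+K)}$, and one might expect the hole to close at this radius. It closes earlier. A membrane is needed at only one place along $S_0$, and there are polynomially many places to try. The first membrane is therefore a large deviation of a percolation model whose intensity increases away from $S_0$.

Theorem 3.4 gives the order of the closing radius in general, and its limiting constant for curves and hypersurfaces. When $2\le\dim S_0\le d-2$ we obtain upper and lower constants, but do not prove convergence.

Section 2 works through a planar example. Section 3 states the assumptions and the main result, and Section 4 treats the other homology classes. Section 5 describes earlier work and the origins of our methods, and Section 6 concludes. The main theorem is proved in the Appendix.

## 2. An Illustrative Example

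Take a circle $S_0$ inside the unit square, and ask when the balls first join the bulk of the data inside it to the bulk outside. If the density vanishes exactly on an annulus around $S_0$, this radius tends to half the width of the annulus. If the density is bounded below, the radius is $O((\log n/n)^{1/2})$. Between these cases lies
$$f(x)=\alpha\operatorname{dist}(x,S_0)^4,$$
which is the running example of [13] with a circle in place of a segment.

The following calculation is heuristic. Write $nr^6=L^{-4}$ with $L$ large, and measure lengths in units of $r$. At signed distance $v$ from $S_0$, the data have intensity about $\alpha(v/L)^4$. A chain of overlapping balls must therefore cross a subcritical band whose width is of order $L$. At intensity $\lambda$, a chain of length $\ell$ has probability about $e^{-\tau(\lambda)\ell}$, where $\tau$ is the inverse correlation length. A crossing at a given place should thus have probability about
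$$\exp\Big(-\int_{\mathbb R}\tau\big(\alpha(v/L)^4\big)\,dv\Big)=\exp(-2\alpha^{-1/4}JL),\qquad J=\int_0^\infty\tau(s^4)\,ds .$$
There are about $1/r=n^{1/6+o(1)}$ places. So the first crossing should occur when $2\alpha^{-1/4}JL=\frac16\log n$.

Theorem 3.4 confirms this. The joining radius $T_n$ satisfies
$$nT_n^6(\log n)^4\longrightarrow (12J)^4/\alpha\quad\text{in probability.}$$
The same circle creates a second hole, namely a loop around it. By Theorem 4.1, its closing radius $T_n'$ satisfies $n(T_n')^6/\log n\to4/(3\pi\alpha)$. The two radii differ by a factor of order $(\log n)^{5/6}$.

## 3. Main Result for the Linking Sphere

Let $X_1,\dots,X_n$ be i.i.d. with density $f$ on $\mathbb R^d$, $d\ge2$. Write $B_r(\cdot)$ for the open $r$-neighborhood of a point or set, and put $U_r=\bigcup_iB_r(X_i)$. This set is homotopy equivalent to the Čech complex of radius $r$.

Chains are finite and have coefficients in $\mathbb Z_2$, and we identify a chain with its subdivisions. A cycle *bounds in* a set if it is the boundary of a chain supported there. We write w.h.p. for "with probability tending to one". Positive constants $c,C$ may change from line to line.

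**(i) Global assumptions on $f$ and $S_0$**

**A.1.** (Compact support) The density $f$ is continuous on $M=[0,1]^d$ and zero elsewhere.

**A.2.** (Smooth zero set) The set $S_0=\{x\in M:f(x)=0\}$ is a smooth compact connected submanifold without boundary, contained in the interior of $M$. Its dimension $d_0$ satisfies $1\le d_0\le d-1$. We put $m=d-d_0$, and write $N_y$ for the normal space at $y\in S_0$.

**(ii) Local assumption on $f$**

**A.3.** (Order of vanishing) Uniformly in $y\in S_0$, as $v\to0$ in $N_y$,
$$f(y+v)=(1+o(1))\,q_y(v).$$
Here $q_y(v)$ is jointly continuous, positive for $v\ne0$, and satisfies $q_y(tv)=t^Kq_y(v)$ for $t\ge0$, with a fixed $K>0$.

Assumption A.3 holds for $f\propto\operatorname{dist}(\cdot,S_0)^K$. It also holds, with $K=2$, for every $C^2$ density whose Hessian is nondegenerate in the directions normal to $S_0$.

We record two consequences. First, $f$ is comparable to $\operatorname{dist}(\cdot,S_0)^K$ on $M$. For a small constant $\delta$, the set $B_{\delta s}(S_0)$ occupies at most half of any cube of side $s$. Hence every cube $Q\subset M$ of side $s$ satisfies
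$$\int_Qf\ \ge\ c\,s^d\big(s+\operatorname{dist}(x,S_0)\big)^K\qquad(x\in Q).\tag{1}$$
Second, let $v$ be normal and $w$ tangent at $y$, with $|v|,|w|\le s$ and $s$ small. By smoothness,
$$y+v+w=y'+v',\qquad y'\in S_0,\quad v'\in N_{y'},\quad |y'-y|=O(s),\quad|v'-v|=O(s^2).\tag{2}$$

Fix $\epsilon_0>0$ such that $2\epsilon_0$ is smaller than the reach of $S_0$ and its distance to $\partial M$. The set $W=M\setminus B_{\epsilon_0}(S_0)$ is a deformation retract of $\mathbb R^d\setminus S_0$. The Thom isomorphism gives
$$\tilde H_k(W)\cong H_{k+1}(\mathbb R^d,\mathbb R^d\setminus S_0)\cong H_{k+1-m}(S_0).\tag{3}$$
So nonzero classes have degree $m-1\le k\le d-1$. In degree $m-1$ there is exactly one. We call it $\sigma$; it is represented by the boundary $\Sigma$ of a normal disc of radius $\epsilon_0$. An $(m-1)$-cycle *links* $S_0$ if it is nonzero in $\tilde H_{m-1}(\mathbb R^d\setminus S_0)$.

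**Definition 3.1.** (Closing radius) For a nonzero class $\gamma\in\tilde H_k(W)$, let
$$T_n(\gamma)=\inf\{r: W\subset U_r\text{ and }\gamma\text{ maps to }0\text{ in }\tilde H_k(U_r)\}.$$

By (1) and a union bound, any fixed compact subset of $M\setminus S_0$ is covered w.h.p. at radius $C(\log n/n)^{1/d}$. This is polynomially smaller than all the closing radii below. Thus $T_n(\gamma)$ is w.h.p. the death time of a class that entered the Čech filtration much earlier.

### 3.1. Surface tension

Under $P_\lambda$, let $U$ be the union of the open unit balls centered at a Poisson process of intensity $\lambda$ in $\mathbb R^d$. Let $\lambda_c\in(0,\infty)$ be its percolation threshold. We use four standard facts.

**(F1)** Increasing events of a Poisson process are positively correlated, and their probabilities increase with the intensity [12].

**(F2)** For $\lambda<\lambda_c$, the number of balls in the component of an extra ball placed at the origin has an exponential tail [19, Section 10.1]. For $\lambda>\lambda_c$, there is almost surely exactly one unbounded component [14]. The first statement and the Mecke formula have the following consequence. If a Poisson process has intensity at most a fixed $\lambda<\lambda_c$ and expected size at most $n$, then w.h.p. all its components have $O(\log n)$ balls.

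**(F3)** Suppose that each of at most $n$ grid cubes is bad with probability at most $p$, with a fixed range of dependence. If $p$ is small enough in terms of $d$ and this range, then w.h.p. every connected union of bad cubes has $O(\log n)$ cubes. Indeed, there are at most $nC^t$ connected families of $t$ cubes, and each is entirely bad with probability at most $p^{ct}$.

**(F4)** Let $F_1,\dots,F_j$ be disjoint closed subsets of $\mathbb R^d$. A cycle that bounds in the complement of each $F_i$ bounds in the complement of their union. This follows by induction from the Mayer–Vietoris sequence.

Write $\mathbb R^d=\mathbb R^m\times\mathbb R^{d_0}$, let $\Pi$ be the projection onto the first factor, and let $Q_\ell=[0,\ell]^m\times\{0\}$. Let $E_\ell$ be the increasing event that the $(m-1)$-cycle $\partial Q_\ell$ bounds in $U$.

**Definition 3.2.** (Surface tension) For $\lambda>0$ and $0<a\le\infty$, put
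$$\tau(\lambda)=\inf_{\ell\ge1}\frac{-\log P_\lambda(E_\ell)}{\ell^m},\qquad J(a)=\int_0^{a^{m/K}}\tau(s^{K/m})\,ds .$$

The function $\tau$ is nonincreasing and depends only on $d$ and $m$. For $m=1$ it is the inverse correlation length.

**Lemma 3.3.** *The infimum defining $\tau$ is also the limit as $\ell\to\infty$. Moreover, $0<J(\lambda_c)\le J(\infty)<\infty$, and $J(\lambda_c)=J(\infty)$ if $m=1$.*

*Proof.* Use a grid of cubes of diameter $1/2$. A set meeting $t$ of these cubes is covered if each of them contains a point, which has probability $(1-e^{-c\lambda})^t$. In particular,
$$-\ell^{-m}\log P_\lambda(E_\ell)\le g(\lambda):=-C\log(1-e^{-c\lambda})\qquad(\ell\ge1).\tag{4}$$
Since $g(s^{K/m})$ is integrable, $J(\infty)<\infty$.

Pack $\lfloor N/\ell\rfloor^m$ translates of $Q_\ell$ into $Q_N$, and cover the remainder. By (F1),
$$P_\lambda(E_N)\ge P_\lambda(E_\ell)^{(N/\ell)^m}e^{-O(N^{m-1})}.$$
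Letting $N\to\infty$ proves the first assertion.

On $E_\ell$, the cycle $\partial Q_\ell$ bounds in the component of $U$ containing the origin. The projection of that component contains $Q_\ell$, so it has at least $c\ell^m$ balls. By (F2), $\tau>0$ on $(0,\lambda_c)$.

Finally, let $m=1$ and $\lambda>\lambda_c$. By (F1) and (F2), both endpoints of $Q_\ell$ lie in the unique unbounded component with probability bounded away from zero. Hence $\tau(\lambda)=0$. ∎

### 3.2. Main result

Define the *width* of the zero-density region at $y$, and its minimum, by
$$\omega(y)=\operatorname{vol}_m\{v\in N_y:q_y(v)<1\},\qquad\omega_*=\min_{y\in S_0}\omega(y).$$
The function $\omega$ is continuous and positive. By homogeneity,
$$\int_{\{q_y<a\}}\tau(q_y(v))\,dv=\omega(y)J(a).\tag{5}$$

**Theorem 3.4.** *Assume A.1–A.3, and put*
$$\Theta_n=n\,T_n(\sigma)^{d+K}(\log n)^{K/m},\qquad\Gamma(a)=\Big(\frac{d+K}{d_0}\,\omega_*J(a)\Big)^{K/m}.$$

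*(A) For every $\varepsilon>0$, w.h.p. $\Gamma(\lambda_c)-\varepsilon\le\Theta_n\le\Gamma(\infty)+\varepsilon$. Both constants are positive and finite.*

*(B) If $S_0$ is a curve or a hypersurface, then $\Theta_n\to\Gamma(\infty)$ in probability.*

See the Appendix for the proof. Apart from $K$ and the dimensions, the limit depends on $f$ only through the narrowest width $\omega_*$. For a hypersurface, part (B) is a law of large numbers for the height $2T_n(\sigma)$ at which single linkage merges the two sides.

In the cases left out of (B), the two bounds on $T_n(\sigma)$ differ by a factor $1+O(1/K)$ as $K\to\infty$. This is because $J(\lambda_c)$ stays bounded below, while (4) gives $J(\infty)-J(\lambda_c)=O(1/K)$.

**Corollary 3.5.** *W.h.p. the Čech barcode in degree $m-1$ has at least $cn^{d_0/(d+K)}$ bars of length at least $c(\log n)^{K/(m(d+K))}\,T_n(\sigma)$.*

*Proof.* Put $s=n^{-1/(d+K)}$, and fix $\sqrt{1-m^{-2}}<t_1<t_2<1$. Consider the vertices of a regular $m$-simplex of circumradius $s$. At all radii in $[t_1s,t_2s]$, their Čech complex is the boundary of the simplex. This remains true if the vertices move by at most $\delta s$, for a small constant $\delta$.

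Choose $cs^{-d_0}$ disjoint balls of radius $5s$ centered on $S_0$, and center such a simplex in each. Call a ball successful if it contains exactly $m+1$ points, one within $\delta s$ of each vertex. For a Poisson process of intensity $nf$, successes are independent. Each has probability at least $c$, by (1) and $f\le C\operatorname{dist}(\cdot,S_0)^K$. So there are $cs^{-d_0}$ successes, except with probability $\exp(-cs^{-d_0})$. Conditioning on exactly $n$ points multiplies this probability by $O(\sqrt n)$.

Up to radius $s$, the balls of a successful configuration are disjoint from all other balls. Each success therefore contributes one to the rank of $\tilde H_{m-1}(U_{t_1s})\to\tilde H_{m-1}(U_{t_2s})$. This gives $cs^{-d_0}$ bars of length at least $(t_2-t_1)s$. Now apply Theorem 3.4(A). ∎

**Poissonization.** Adding points can only decrease $T_n(\gamma)$. For each $\delta>0$, the sample can be coupled to lie w.h.p. between Poisson processes of intensities $(1\pm\delta)nf$. It therefore suffices to prove Theorems 3.4 and 4.1 for a Poisson process of intensity $nf$, with $n$ real. We work with this process from now on.

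## 4. Classes of Higher Degree

By (3), the class $\sigma$ corresponds to a point of $S_0$. A class of higher degree corresponds to a cycle of positive dimension in $S_0$, and an event at one place cannot close it. Put
$$\kappa=\min_{y\in S_0,\ v\in N_y}\int_{B_1(v)}q_y(\Pi_yx)\,dx>0,$$
where $\Pi_y$ is the orthogonal projection onto $N_y$ and $B_1(v)$ is a ball in $\mathbb R^d$.

**Theorem 4.1.** *Assume A.1–A.3, and let $\gamma\in\tilde H_k(W)$ be nonzero.*

*(A) If $m\le k\le d-2$, then w.h.p. $c\le nT_n(\gamma)^{d+K}\le C$.*

*(B) If $k=d-1$, then $nT_n(\gamma)^{d+K}/\log n\to d_0/((d+K)\kappa)$ in probability.*

*Proof.* **Step 1: lower bound in (A).** Let $nr^{d+K}=t$, with $t$ a small constant. In units of $r$, the points whose balls meet $S_0$ have intensity at most $Ct<\lambda_c$. By (F2), w.h.p. each component of $U_r\cap S_0$ has diameter $O(r\log n)$, so it lies in a contractible chart of $S_0$.

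Hence $H_j(U_r\cap S_0)\to H_j(S_0)$ is zero for $j=k+1-m\ge1$. By naturality of the Thom isomorphism, so is
$$H_{k+1}(U_r,U_r\setminus S_0)\to H_{k+1}(\mathbb R^d,\mathbb R^d\setminus S_0).$$
A chain in $U_r$ whose boundary represents $\gamma$ would have nonzero image, by (3). So $T_n(\gamma)\ge r$.

**Step 2: upper bound in (A).** Let $t$ be a large constant. Tile $M$ by equal cubes of diameter between $r/4$ and $r/2$. By (1), each is empty with probability at most $e^{-ct}$, and uncovered points lie in empty cubes.

By (F3), w.h.p. each of the finitely many components of $M\setminus U_r$ has diameter $O(r\log n)$. W.h.p. each also lies in $B_{\epsilon_0/2}(S_0)$, and hence in a closed ball disjoint from $W$. A cycle in $W$ of degree $k\le d-2$ bounds in the complement of such a ball. It also bounds in $M$, which is disjoint from the rest of $\mathbb R^d\setminus U_r$. By (F4), it bounds in $U_r$.

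**Step 3: part (B).** Here $\gamma=[\partial M]$, which bounds in $U_r$ exactly when $M\subset U_r$. By A.3 and (2), for fixed $R$ and uniformly in $y$ and $|v|\le R$,
$$\int_{B_r(y+rv)}f=r^{d+K}\Big(\int_{B_1(v)}q_y(\Pi_yx)\,dx+o(1)\Big).$$
Let $nr^{d+K}=t\log n$ and $\beta=d_0/(d+K)$, so that $r^{-d_0}=n^{\beta+o(1)}$.

Suppose $t\kappa<\beta$. Taking $(y,v)$ near a minimizer gives $cr^{-d_0}$ disjoint balls of radius $r$. They are independently empty with probability at least $n^{-\beta'}$, for some $\beta'<\beta$. W.h.p. one is empty, and its center is uncovered.

Suppose $t\kappa>\beta$. Choose $\varepsilon$ with $(1-\varepsilon)^{d+K}t\kappa>\beta$, and place balls of radius $(1-\varepsilon)r$ on a maximal $\varepsilon r$-separated subset of $M$. There are $O(r^{-d_0})$ centers within $Rr$ of $S_0$, and each of their balls is empty with probability at most $n^{-(1-\varepsilon)^{d+K}t\kappa+o(1)}$. By (1), each of the other $O(r^{-d})$ balls is empty with probability at most $n^{-cR^K}$. For large $R$, w.h.p. none is empty, and then $M\subset U_r$. ∎

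## 5. Connections to Existing Research

The objects studied here come from [13], which gives sufficient conditions for deterministic balls to be empty on $S_0$ and nonempty away from it. Those conditions hold together only if $K>d+d_0$. Our results concern the balls centered at the data, are two-sided, and hold for all $K>0$.

The closest results in stochastic topology concern extremal cycles. Bobrowski, Kahle and Skraba [3] found the order of the largest death-to-birth ratio for uniform data. Bobrowski and Skraba [5] recently proved a law of large numbers for it. For compact supports they assume that balls of radius $r$ have mass at least $cr^d$, which excludes zero-density regions. Their extremal cycles form in the sparse regime, and their constant comes from a deterministic covering problem. Our membrane passes through a whole range of intensities, which is why $\tau$ appears.

Chenavier and Hirsch [6] study extremal lifetimes for homogeneous processes. Theorem 4.1(A) is an analogue, along $S_0$, of the homological percolation theorem of [4]. Theorem 4.1(B) uses the classical covering and packing argument, as in [19].

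For single linkage, Hartigan [9] and Penrose [17] relate the separation of modes to continuum percolation. Penrose [18] finds the last merge height for densities bounded below. The balance between correlation length and the number of available crossings goes back to Grimmett's work on long strips [8]. Percolation with a slowly varying parameter is studied by Nolin [16]. We know of no earlier determination of the merge height across a zero-density hypersurface, or of its analogue in higher codimension.

Three ideas in our proof are borrowed. Definition 3.2 is a continuum version of the area law coefficient of Aizenman, Chayes, Chayes, Fröhlich and Russo [1]. Fixing the boundary of a random surface and gluing its mirror images is Kesten's device [11]. Lemmas A.4 and A.5 adapt to the vacant set Severo's derivation [20] of local uniqueness from positive surface tension, which uses the sprinkling method of Benjamini and Tassion [2]; see also [7]. For the algebraic topology we refer to [10].

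## 6. Conclusions

The holes created by a zero-density manifold close in three stages, separated by powers of $\log n$. The linking sphere closes first, through a rare membrane near the narrowest part of the region. Classes of intermediate degree close at the scale of percolation along $S_0$. The top class closes at coverage. The first stage comes so early that ranking bars by length puts polynomially many noise bars ahead of the linking sphere.

We expect Theorem 3.4(B) to hold in all codimensions. The upper bound and the sharp estimate of Proposition A.2 are proved in that generality. The missing step, for $2\le d_0\le d-2$, is a bound on the size of a spanning membrane at intensities above $\lambda_c$.

## Appendix A. Proof of Main Theorem

Fix $u>0$, and define $L$, $r$ and $\beta$ by
$$L=(u\log n)^{1/m},\qquad nr^{d+K}=L^{-K},\qquad\beta=\frac{d_0}{d+K}.$$
Then $r^{-d_0}=n^{\beta+o(1)}$, and $T_n(\sigma)\le r$ exactly when $\Theta_n\le u^{-K/m}$. Also, $u^{-K/m}>\Gamma(a)$ exactly when $u\omega_*J(a)<\beta$.

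**From now on, lengths are measured in units of $r$.** The balls have radius one, their union is $U$, and the intensity is $\lambda_n=nr^df$.

At $y\in S_0$, use orthonormal coordinates $(v,w)\in\mathbb R^m\times\mathbb R^{d_0}$ centered at $y$, with $v$ normal and $w$ tangent. Note that $nr^d=(rL)^{-K}$, and that $r$ times any power of $L$ tends to zero. By A.3 and (2), for each fixed $R$ and uniformly in $y$,
$$\lambda_n(v,w)=q_y(v/L)+o(1)\qquad(|v|\le RL,\ |w|\le2L^{m+1}).\tag{6}$$

Define the *sparse zone*
$$Z(a)=\{x\in M:\lambda_n(x)<a\}.$$
It contains $S_0$ and lies within distance $O(L)$ of it. By (6), if $a<a'$ and $b$ are fixed, then for large $n$
$$B_b(Z(a))\subset Z(a').\tag{7}$$

### Part (A) (Upper bound)

Assume $u\omega_*J(\infty)<\beta$. We show that $\sigma$ bounds in $U$ w.h.p.

For $\ell,h\ge1$, call an $m$-cube of side $\ell$ *spanned* if its boundary bounds in the union of the balls centered within distance $h$ of the cube. Let
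$$\tau_{\ell,h}(\lambda)=-\ell^{-m}\log P_\lambda(Q_\ell\text{ is spanned}).$$
This is nonincreasing in $\lambda$, and it is continuous because the event depends on a bounded region. The proof of (4) gives $\tau_{\ell,h}\le g$. Since chains have compact support, $\lim_\ell\lim_h\tau_{\ell,h}=\tau$. By dominated convergence, we can fix $\ell$ and $h$ such that
$$J'=\int_0^\infty\tau_{\ell,h}(s^{K/m})\,ds\quad\text{satisfies}\quad u\omega_*J'<\beta .$$

Tile the normal space at $y$ by $m$-cubes of side $\ell$. Keep those that meet the closed disc of radius $\epsilon_0/r$, and let $E(y)$ be the event that they are all spanned. The sum of their boundaries lies in $W$ and links $S_0$. So $E(y)$ implies that a representative of $\sigma$ bounds in $U$.

Let $\phi_{n,y}(v)$ be $-\ell^{-m}$ times the logarithm of the probability that the tile containing $Lv$ is spanned. Set it to zero if that tile was not kept. By (F1),
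$$-L^{-m}\log P(E(y))\le\int_{\mathbb R^m}\phi_{n,y}(v)\,dv .$$

By (1), a grid cube of diameter $1/2$ meeting the tile at $Lv$ has an expected number of points at least $c_\ell|v|^K$. So $\phi_{n,y}(v)\le Cg(c|v|^K)$, which is integrable. By (6), $\phi_{n,y}(v)-\tau_{\ell,h}(q_y(v))\to0$, uniformly in $y$ and for $v$ in compact subsets of $\mathbb R^m\setminus\{0\}$. Therefore, uniformly in $y$,
$$-L^{-m}\log P(E(y))\le\omega(y)J'+o(1).$$

Thus there is $\beta'<\beta$ such that $P(E(y))\ge n^{-\beta'}$ for all $y$ in a fixed open piece of $S_0$ around a minimizer of $\omega$. Choose $cr^{-d_0}$ points of this piece at mutual distances at least $Ch$. The nearest point projection onto $S_0$ is Lipschitz on the tube of radius $3\epsilon_0/(2r)$. For large $C$, the corresponding events $E(y)$ therefore depend on disjoint regions, and w.h.p. one of them occurs. Since also $W\subset U$ w.h.p., the upper bound follows.

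### Part (A) (Lower bound)

The membrane need not be flat, so we must bound its probability for arbitrary boundary curves. A *cubical* chain is a sum of cells of a grid $\eta\mathbb Z^d$. The projection $\Pi$ acts on cubical chains, sending a cell to zero if its dimension drops.

**Lemma A.1.** *Let $A\subset\mathbb R^m$ be a cube made of grid cells, with volume $|A|$. Let $z$ be a cubical $(m-1)$-cycle in $\partial A\times\mathbb R^{d_0}$ with $\Pi z=\partial A$. Then*
$$P_\lambda(z\text{ bounds in }U)\le e^{-\tau(\lambda)|A|}.$$

*Proof.* Let $p$ be this probability, and assume $A=[0,s]^m$. Reflections in the walls $\{v_j=is\}$ tile $Q_{Ns}$ by $N^m$ images of $A$. Let $\tilde z$ be the sum of the corresponding images of $z$.

Every cell of every image of $z$ lies in a wall. If a cell lies in an inner wall, reflection in that wall fixes the cell and pairs off the images that contain it. Such cells cancel modulo 2. So $\tilde z$ lies in the collar $\partial[0,Ns]^m\times[-h,h]^{d_0}$, where $h$ depends only on $z$. Within the collar, $\tilde z$ is homologous to $\Pi\tilde z=\partial Q_{Ns}$.

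Consequently, $E_{Ns}$ occurs if all the images of $z$ bound in $U$ and the collar is covered. By (F1),
$$e^{-\tau(\lambda)(Ns)^m}\ge P_\lambda(E_{Ns})\ge p^{N^m}e^{-O(N^{m-1})}.$$
Let $N\to\infty$. ∎

Fix an arbitrary constant $C_0$. Call a chain *small* if its support is connected and can be covered by $C_0\log n$ unit balls.

**Proposition A.2.** *Let $0<a<\infty$ and $u\omega_*J(a)>\beta$. Then w.h.p. $U$ contains no small $m$-chain whose boundary avoids $Z(a)$ and links $S_0$.*

*Proof.* Such a chain must meet $S_0$. Cover $S_0$ by $O(r^{-d_0})$ unit balls centered on $S_0$, and let $p_n(y)$ be the probability that some such chain meets $B_1(y)$. By a union bound, it suffices to prove
$$\limsup_nL^{-m}\log p_n(y_n)\le-\omega_*J(a)\tag{8}$$
for every sequence $y_n$. Passing to a subsequence, we may assume that $y_n\to y$ in the original units and that the coordinate frames converge. Then (6) holds in the coordinates at $y_n$ with $q=q_y$.

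**Step 1: columns of nearly constant intensity.** Fix $\varepsilon\in(0,1)$. The function $\tau\circ q$ is continuous almost everywhere, since $\tau$ is monotone and the level sets of $q$ are null. By (5) and lower Riemann sums, we can choose $a'<a$, finitely many disjoint closed axis-parallel cubes $A_i\subset D=\{q<a'\}$, and numbers $\mu_i>\max_{A_i}q$, such that
$$\sum_i\tau(\mu_i)|A_i|\ge\omega_*J(a)-\varepsilon .$$
Choose $1<\rho<1+\varepsilon$ with $\rho^d\max_{A_i}q<\mu_i$ for all $i$. Fix a grid whose cubes have diameter less than $\rho-1$.

**Step 2: a cubical membrane.** Let $\zeta$ be a chain counted by $p_n(y_n)$. It lies within distance $O(L^m)$ of $y_n$. Since $\partial\zeta$ avoids $Z(a)$, (6) shows that the projection of its support stays at distance at least 2 from $LD$.

In the window $|v|,|w|<L^{m+1}$, the manifold $S_0$ is a graph $v=\psi(w)$ with $|\psi|=o(1)$. The map $v-\psi(w)$ is a homotopy equivalence from the complement of $S_0$ in the window to $\mathbb R^m\setminus\{0\}$. On the support of $\partial\zeta$ it is homotopic to $\Pi$. As $\partial\zeta$ links $S_0$, its projection has odd winding number around $0$. The same then holds around every point of the connected set $LD$.

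Let $\Xi'\subset\Xi$ be the unions of the closed grid cubes that meet the supports of $\partial\zeta$ and $\zeta$, respectively. Cellular and singular homology agree, so the class of $\zeta$ in $H_m(\Xi,\Xi')$ has a cubical representative $\zeta'$. This chain has $O(L^m)$ cells and is covered by the balls of radius $\rho$ around the data.

Its boundary is homologous to $\partial\zeta$ in $\Xi'$, and $\Pi(\Xi')$ misses $LD$. Hence every grid $m$-cell inside $LD$ has coefficient one in $\Pi\zeta'$.

**Step 3: cutting along short cycles.** Inside each $LA_i$, choose at least $cL$ nested cubes $A$ made of grid cells, with disjoint boundaries and $|A|\ge(1-\varepsilon)L^m|A_i|$. Let $z_A$ be the boundary of the sum of the cells of $\zeta'$ contained in $A\times\mathbb R^{d_0}$. By Step 2, $z_A$ lies in $\partial A\times\mathbb R^{d_0}$ and $\Pi z_A=\partial A$.

The cycles $z_A$ have disjoint supports and consist of faces of cells of $\zeta'$. So, for each $i$, one of them has $O(L^{m-1})$ cells. The window contains polynomially many cells in $L$. The number of possible choices of one such pair $(A,z_A)$ for every $i$ is therefore
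$$\exp\big(O(L^{m-1}\log L)\big)=e^{o(L^m)}.$$

**Step 4: the probability of a fixed choice.** The $i$th cycle must bound in the union of the $\rho$-balls centered within distance 2 of $LA_i\times\{|w|\le L^{m+1}\}$. For large $n$ these regions are disjoint, so the events are independent. In the $i$th region, $\lambda_n\le\mu_i\rho^{-d}$ by (6). Rescale by $1/\rho$ and apply Lemma A.1. This gives
$$p_n(y_n)\le\exp\Big(o(L^m)-(1-\varepsilon)\rho^{-m}L^m\sum_i\tau(\mu_i)|A_i|\Big).$$
Letting $\varepsilon\to0$ proves (8). ∎

**Lemma A.3.** *Fix $0<a<\infty$, let $n$ be large, and let $\partial\zeta=\Sigma$. Then the support of $\zeta$ contains an $m$-chain $\zeta_0$ with connected support in $B_1(Z(a))$, whose boundary avoids $Z(a)$ and links $S_0$.*

*Proof.* Subdivide $\zeta$ into simplices of diameter less than one. Let $\zeta_1$ be the sum of those meeting $Z(a)$, and let $\zeta_2$ be the sum of the rest. Then $\partial\zeta_1=\Sigma+\partial\zeta_2$ avoids $Z(a)$. It links $S_0$, because $\zeta_2$ avoids $S_0$.

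Split $\zeta_1$ according to the components of its support. The boundaries of the pieces have disjoint supports and sum to $\partial\zeta_1$. So they all avoid $Z(a)$, and at least one links $S_0$. ∎

Now take $a<a'<\lambda_c$ and $u\omega_*J(a)>\beta$. If $\Sigma$ bounds in $U$, Lemma A.3 and (7) give a chain $\zeta_0$ inside one component of the union of the balls centered in $Z(a')$. By (F2), for large $C_0$, w.h.p. any such chain is small. Proposition A.2 excludes this. So $\Theta_n\ge u^{-K/m}$ w.h.p. whenever $u^{-K/m}<\Gamma(a)$. Letting $a\uparrow\lambda_c$ completes part (A).

### Part (B) (Hypersurfaces and curves)

For $m=1$, Lemma 3.3 gives $\Gamma(\lambda_c)=\Gamma(\infty)$, so part (A) suffices. Assume from now on that $d_0=1$ and $d\ge3$.

We must now work at intensities where $U$ has large components. We will confine the membrane by using the vacant set $V=\mathbb R^d\setminus U$. This set is closed and locally semialgebraic, so its components are path connected and locally finite in number.

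**Lemma A.4.** *If $\tau(\lambda)>0$, there is $c>0$ such that, for all $1\le s<h$,*
$$P_\lambda\big(\text{no path in }V\text{ joins }\bar B_s(0)\text{ to }\partial B_h(0)\big)\le e^{-cs^{d-1}}.$$

*Proof.* Let $p$ be the probability of this increasing event. Cover $Q_\ell$ by at most $C(\ell/s)^{d-1}$ balls $\bar B_s(x_i)$. Suppose that the event occurs at every $x_i$, and that $B_{3h}(\partial Q_\ell)\subset U$.

Every component of $V$ that meets $Q_\ell$ then lies in a closed ball of radius $h$ disjoint from $\partial Q_\ell$. The $(d-2)$-cycle $\partial Q_\ell$ bounds in the complement of such a ball. The remaining components form a closed set that misses $Q_\ell$. By (F4), $E_\ell$ occurs. By (F1),
$$e^{-\tau(\lambda)\ell^{d-1}}\ge p^{C(\ell/s)^{d-1}}e^{-C_h\ell^{d-2}}.$$
Let $\ell\to\infty$. ∎

Fix $\delta\in(0,1)$, and delete each point independently with probability $\delta$. Let $U^-\subset U$ and $V^-\supset V$ be the resulting covered and vacant sets. Let $\mathrm{Uniq}(x,b)$ be the following event: any two points of $\bar B_b(x)$ that are joined in $V$ to $\partial B_{3b}(x)$ are joined to each other in $V^-\cap\bar B_{3b}(x)$.

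**Lemma A.5.** *If $\tau(\lambda)>0$, then $P(\mathrm{Uniq}(x,b))\to1$ as $b\to\infty$, uniformly over Poisson processes with intensity at most $\lambda$.*

*Proof.* Take $x=0$, and write $B_t=B_t(0)$. Put $s=(\log b)^{2/3}$ and $t_*=\log b/\sqrt{\log\log b}$. Let $\mathcal C$ be the family of components of $V\cap\bar B_{3b}$ that meet $\partial B_{3b}$.

**Step 1: the process before deletion.** With probability tending to one, the following hold.

1. Every point of $\bar B_{2b}$ is within distance $2s$ of a member of $\mathcal C$.
2. Every segment in $\bar B_{3b}$ of length at most $4s$ has at most $t_*$ data points within distance one.
3. $|\mathcal C|\le b^C$.

For the first, apply Lemma A.4 with $h=6b$ at $O(b^d)$ lattice points, and note that $s^{d-1}\ge(\log b)^{4/3}$.

For the second, round the endpoints to lattice points. It then suffices to consider $O(b^{2d})$ regions of volume $O(s)$. Each has more than $t_*$ points with probability at most $(Cs/t_*)^{t_*}$, which decays faster than any power of $b$.

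For the third, with probability tending to one $V\cap\bar B_{3b}$ is defined by $O(b^d)$ quadratic inequalities. In fixed dimension, the number of components of such a set is polynomial in the number of inequalities [15].

Condition on a configuration with these three properties.

**Step 2: merging in shells.** Put $R_j=2b-j\sqrt b$ for $0\le j\le\lfloor\sqrt b\rfloor$. Call a segment *cleared* if all data points within distance one of it are deleted.

Join two members of $\mathcal C$ at stage $j$ if they are connected by a cleared segment of length at most $4s$ whose closed unit neighborhood avoids $\bar B_{R_j}$. This generates a partition $\mathcal R_j$ of $\mathcal C$ that depends only on the deletions outside $\bar B_{R_j}$. The partitions become coarser as $j$ increases. Let $\nu_j$ be the number of classes of $\mathcal R_j$ that meet $\bar B_{R_j}$.

Condition on the deletions outside $\bar B_{R_j}$. If at most one class meets $\bar B_{R_{j+1}}$, then $\nu_{j+1}\le1$. Otherwise, let $H$ be any class that meets it. Choose $c\sqrt b/s$ spheres centered at $0$, with radii spaced $10s$ apart in $(R_{j+1}+10s,R_j-10s)$.

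Each sphere meets both $H$ and another class. By property 1, it is covered by two closed sets: the points within $2s$ of $H$, and the points within $2s$ of another class. Since the sphere is connected, these sets intersect. Thus some ball of radius $2s$ centered on the sphere contains a segment from $H$ to another class, and that class meets $\bar B_{R_j}$.

These segments have disjoint unit neighborhoods inside the shell. By property 2, they are independently cleared with probability at least $\delta^{t_*}=b^{-o(1)}$. So one of them is cleared, except with probability $\exp(-b^{1/3})$.

Take a union bound over $H$ and $j$, using property 3. With probability tending to one, at every stage either $\nu_{j+1}\le1$, or each class counted by $\nu_{j+1}$ contains two classes counted by $\nu_j$. Hence
$$\nu_{j+1}\le\max(1,\nu_j/2).$$
Since $\nu_0\le b^C$, at most one class meets $\bar B_b$ at the last stage. This implies $\mathrm{Uniq}(0,b)$. ∎

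**Completion of the proof.** Fix $a<a'$ with $\tau(a')>0$, and let $u\omega_*J(a)>\beta$. We show that w.h.p. $\Sigma$ does not bound in $U^-$.

**Step 1: good blocks.** Tile space by closed cubes of diameter $b/2$, called blocks. Let $Y$ be the union of the blocks that meet $B_1(Z(a))$. A block of $Y$ with center $x$ is *good* if:

- $\mathrm{Uniq}(x,b)$ and $\mathrm{Uniq}(x,4b)$ both hold; and
- it contains a point $p(x)$ that is joined in $V$ to $\partial B_{20b}(x)$.

This depends only on the points in $B_{21b}(x)$ and their deletions. By (7), the intensity there is below $a'$ for large $n$. The range of dependence, counted in blocks, does not depend on $b$. By Lemmas A.4 and A.5 and (F3), we can fix $b$ so that w.h.p. every connected union of bad blocks has $O(\log n)$ blocks.

Let $F$ be the union of $V\cap Y$ and the good blocks. It is compact, semialgebraic and disjoint from $\Sigma$. Call a loop *odd* if its linking number with $\Sigma$ is odd.

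**Step 2: if $F$ contains an odd loop, so does $V^-$.** Triangulate $F$ compatibly with $V$ and the blocks, and take the loop to be an edge loop. If it avoids the good blocks, it already lies in $V^-$. Otherwise, it alternates between arcs inside single good blocks and connecting arcs, each of which is constant or contained in $V$.

Let $\xi$ be a connecting arc from the good block at $x$ to the good block at $x'$.

- Suppose $\xi$ leaves both $B_{3b}(x)$ and $B_{3b}(x')$. By $\mathrm{Uniq}(x,b)$, its initial point is joined to $p(x)$ in $V^-\cap\bar B_{3b}(x)$. The same holds at $x'$. So $\xi$ extends to a path in $V^-$ from $p(x)$ to $p(x')$.
- Otherwise, by symmetry, we may assume $\xi\subset B_{3b}(x)$. Then $p(x)$ and $p(x')$ lie in $\bar B_{4b}(x)$, and both are joined in $V$ to $\partial B_{12b}(x)$. By $\mathrm{Uniq}(x,4b)$, they are joined in $V^-\cap\bar B_{12b}(x)$.

Concatenating these paths gives a loop in $V^-$. It differs from the original by a sum of loops, each inside a ball of radius $12b$ about the center of a block. These balls miss $\Sigma$, so the new loop is also odd.

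**Step 3: a small membrane.** Suppose that $\Sigma$ bounds in $U^-$. Then $V^-$ contains no odd loop, and by Step 2 neither does $F$. By Alexander duality, the linking pairing
$$H_1(F)\times\tilde H_{d-2}(\mathbb R^d\setminus F)\to\mathbb Z_2$$
is nondegenerate. So $\Sigma$ bounds in $\mathbb R^d\setminus F$.

Lemma A.3 now gives a chain $\zeta_0$ with connected support in $Y\setminus F$, whose boundary avoids $Z(a)$ and links $S_0$. The set $Y\setminus F$ lies both in $U$ and in the union of the bad blocks. By Step 1, for large $C_0$, w.h.p. any such chain is small. Proposition A.2 excludes this.

We have shown that, for the process of intensity $(1-\delta)nf$, the closing radius in the original units is w.h.p. at least $r$. After renaming the intensity parameter, this says that for every $\varepsilon>0$, w.h.p.
$$\Theta_n\ge(1-\delta)\Gamma(a)-\varepsilon .$$
Let $\delta\downarrow0$ and $a\uparrow\sup\{\lambda:\tau(\lambda)>0\}$. Then $\Gamma(a)\to\Gamma(\infty)$. Together with the upper bound in part (A), this proves part (B). ∎
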